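# Representing convex sets by separable quadratic constraints

Claude

*Autonomous unpublished manuscript*

Algorithms for 3D contact problems with isotropic friction treat circular constraints directly, since polygons need more unknowns as the accuracy grows. This article asks which other constraints can be reduced to circles, auxiliary variables and linear equations. Let $K$ be a convex body whose boundary has positive curvature and consists of nonsingular zeros of an irreducible polynomial $p$. We prove that three properties are equivalent: a fixed number of circles approximates $K$ to every accuracy; $K$ is exactly a projection of a set defined by convex quadratic inequalities; $p$ does not change sign outside $K$. In the plane, we also characterize the bodies bounded by segments and nonsingular algebraic arcs. There, in addition, the order of contact of each arc with each of its tangents must be a power of two. Whatever the sign of $p$, the positively curved body $K$ is approximated within $\varepsilon$ by $O(\log\log(1/\varepsilon))$ circles. The truncated Coulomb cone needs $\Theta(\log(1/\varepsilon))$ circles.

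*Keywords:* Separable quadratic constraints; Convex quadratic programming; Extended formulation; Sums of squares; Second-order cone

*2020 Mathematics Subject Classification:* 90C20, 90C25, 14P10, 52A27

## 1. Introduction

The subject of this article is the description of convex sets in the form
$$\pi(\Omega_m\cap H),\qquad \Omega_m=\{z=(z_1,\dots,z_m)\in(\mathbb R^2)^m:\ \|z_i\|\le1,\ i=1,\dots,m\},\tag{1}$$
where $H$ is an affine subspace and $\pi$ is an affine map into $\mathbb R^n$, $n\ge2$. The constraints in $\Omega_m$ are the separable quadratic constraints of Kučera [1], and we follow him in calling them circles. For a compact convex set $K$, let $N(K,\varepsilon)$ be the least $m$ for which some set (1) is within Hausdorff distance $\varepsilon$ of $K$.

Circles enter contact mechanics through isotropic friction. Haslinger, Kučera and Dostál [2] replaced them by intersections of squares, so that the number of unknowns grew with the accuracy. The algorithm of [1] avoids this growth by accepting the circles as they are, and linear equations were admitted later [3]. The same dilemma returns with every other constraint, such as an anisotropic friction law or the Coulomb cone. We therefore ask when $N(K,\varepsilon)$ stays bounded, and how fast it grows otherwise.

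The question has an exact counterpart. We call a set *quadratically representable* if it is an affine image of a set defined by finitely many linear and convex quadratic inequalities. These are the sets that convex quadratically constrained programming can model. We call a convex body *regular* if its boundary has positive curvature and consists of nonsingular zeros of an irreducible polynomial $p$. The results are as follows.

- For a regular body $K$, boundedness of $N(K,\cdot)$ and quadratic representability both hold exactly when $p$ does not change sign outside $K$ (Theorem 5.1). This covers the sublevel sets of all strongly convex polynomials.
- For a planar body bounded by segments and nonsingular algebraic arcs, both hold exactly when no tangent to an arc crosses the curve carrying that arc, and every order of contact is a power of two (Theorem 5.2).
- Every regular body has $N(K,\varepsilon)=O(\log\log(1/\varepsilon))$ (Theorem 6.2). The truncated Coulomb cone has $N(K,\varepsilon)=\Theta(\log(1/\varepsilon))$ (Theorem 6.3).

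The classes on either side of ours have been studied in detail. Ben-Tal and Nemirovski [4] approximate the circle and the cone by $O(\log(1/\varepsilon))$ linear inequalities. No regular body can be approximated by $o(\log(1/\varepsilon))$ of them, because a polytope with $k$ facets has at most $2^k$ vertices. On regular bodies, circles are thus exponentially more economical than linear inequalities. On the other side, Helton and Nie [5] proved that regular bodies are semidefinite representable. Scheiderer showed that second-order cones suffice for all closed convex semialgebraic sets in the plane [6] and for a class containing all regular bodies [7]. We know of no earlier characterization for convex quadratic constraints.

The closest work is [7]. There the tangent function is written as a weighted sum of squared differences, with weights depending on both the point of tangency and the running point. Quadratic constraints require weights that depend on the point of tangency only, and this makes the problem global. The passage between such identities and lifted descriptions goes back to Yannakakis [8] and to Gouveia, Parrilo and Thomas [9]. We also borrow the use of powers of $1+\|\xi\|^2$ as denominators [10] and of diagonally dominant Gram matrices [11].

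Section 2 collects the tools. Section 3 derives the necessary conditions from the Karush–Kuhn–Tucker (KKT) conditions, and section 4 constructs the identities needed for sufficiency. Exact and approximate representations are treated in sections 5 and 6. Section 7 contains examples.

## 2. Notations and preliminaries

A convex body is a compact convex set with nonempty interior. Positive curvature means a positive definite second fundamental form.

We use standard facts about semialgebraic sets [12]. Sets defined by first-order formulas are semialgebraic, and choices can be made semialgebraically. Semialgebraic functions are analytic outside a nowhere dense set, and in one variable they have Puiseux expansions. We also use the Positivstellensatz [12, Theorem 4.4.2]: if a polynomial $P$ is positive on the real zero set of an ideal $I$, then $\sigma_1P\equiv1+\sigma_2$ modulo $I$ for some sums of squares $\sigma_1,\sigma_2$.

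For an irreducible $p\in\mathbb R[y_1,\dots,y_n]$, put
$$X=X(p)=\{y\in\mathbb R^n:\ p(y)=0,\ \nabla p(y)\ne0\},$$
and assume that $X\neq\emptyset$. A polynomial vanishing on a nonempty open subset of $X$ is divisible by $p$. Hence the elements of the fraction field $F$ of $\mathbb R[y]/(p)$ are functions on dense open subsets of $X$. Inequalities between them are understood where they are defined. The boundary of a regular body is a connected component of $X$, so the body is semialgebraic.

An *elementary system of size $m$* consists of linear equations and $m$ inequalities $a_j^2\le b_j$, where $a_j,b_j$ are affine functions. Linear inequalities are included by taking $a_j=0$. With auxiliary variables, every convex quadratic inequality becomes an elementary system.

**LEMMA 2.1** *If $K$ is an affine image of the bounded nonempty solution set of an elementary system of size $m$, then $N(K,\varepsilon)\le m$ for all $\varepsilon>0$. Consequently, $N(K,\cdot)$ is bounded for every nonempty compact quadratically representable $K$.*

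*Proof* Let $S$ be the solution set, and let $|b_j|\le R$ on $S$. Define $S_\kappa\supset S$ by the same equations and by
$$a_j^2+\kappa b_j^2\le b_j+\kappa R^2,\qquad j=1,\dots,m.$$
Suppose that $S_\kappa$ contains a point at distance at least $\varepsilon$ from $S$ for arbitrarily small $\kappa>0$. By convexity, it contains one at distance exactly $\varepsilon$. An accumulation point of these belongs to $S$, which is absurd. Thus $S_\kappa\to S$.

In particular, $S_\kappa$ is bounded for small $\kappa$. So the map $(a_j,b_j)_j$ is injective on the solutions of the equations, and it identifies $S_\kappa$ with an affine section of a product of $m$ ellipses. This proves the first assertion.

For the second, intersect the solution set with growing cubes. The size stays fixed, and the images converge to $K$ by compactness. ■

**LEMMA 2.2** *Let $u_1,\dots,u_r$ be bounded functions on a bounded set $U\subset\mathbb R^n$. There is a set $Z\supset\operatorname{conv}U$, the projection of the bounded solution set of an elementary system of size $2r+2n$, with the following property. Every affine function $L$ that equals $\sum_j\lambda_j(u_j-c_j)^2$ on $U$, for some numbers $\lambda_j\ge0$ and $c_j$, is nonnegative on $Z$.*

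*Proof* Take the affine hull of the points $(y,(u_j(y))_j,(u_j(y)^2)_j)$, $y\in U$. On its points $(y,a,b)$ impose $a_j^2\le b_j\le R$ and $|y_i|\le R$ with large $R$, and project to $y$. The affine relation $L(y)=\sum_j\lambda_j(b_j-2c_ja_j+c_j^2)$ holds on the whole affine hull. Its right-hand side is nonnegative when $a_j^2\le b_j$ for all $j$. ■

**LEMMA 2.3** *Every nonempty set (1) can be written, with the same $m$, so that $H$ meets the interior of $\Omega_m$. In that case, for every affine $L$ there are a minimizer $c$ of $L\circ\pi$ on $\Omega_m\cap H$ and numbers $\mu_i\ge0$ such that*
$$L(\pi z)-L(\pi c)=\sum_i\mu_i\big(\|z_i-c_i\|^2+1-\|z_i\|^2\big),\qquad z\in H.\tag{2}$$

*Proof* Replace $H$ by the affine hull of $\Omega_m\cap H$. If $\|z_i\|=1$ throughout this convex set, then $z_i$ is constant on $H$, and we translate it to the origin. After this, an average of $m$ suitable points is interior. The KKT conditions now say that the Lagrangian $L(\pi z)+\sum_i\mu_i(\|z_i\|^2-1)$ is stationary on $H$ at $c$, with value $L(\pi c)$. Its Taylor expansion is (2). ■

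## 3. Properties of sets with a bounded number of circles

Throughout this section, $K$ is a semialgebraic convex body for which $N(K,\cdot)$ is bounded. We first pass to the limit in (2).

**LEMMA 3.1** *Let $M\subset\partial K$ be semialgebraic. Let $L_x$, $x\in M$, be affine functions depending semialgebraically on $x$, with $L_x\ge0$ on $K$ and $L_x(x)=0$. Then $M$ is a finite union of semialgebraic sets, on each of which*
$$L_x(y)=\sum_{j=1}^r\lambda_j(x)\big(u_j(y)-u_j(x)\big)^2\tag{3}$$
*holds for all $x,y$, with semialgebraic functions $u_j$ and $\lambda_j>0$.*

*Proof* For a fixed $m$ and every $\varepsilon>0$, choose a set (1) within distance $\varepsilon$ of $K$, written as in Lemma 2.3. For $y\in M$, choose a feasible $z(y,\varepsilon)$ whose image is within $\varepsilon$ of $y$, and put $v_i=1-\|z_i\|^2$. For $x\in M$, choose $c(x,\varepsilon)$ and $\mu_i(x,\varepsilon)$ belonging to $L_x$. Make all these choices semialgebraically.

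Let $\varepsilon\to0$. The minimal value in (2) tends to zero. Substituting $z(x,\varepsilon)$ in (2) gives
$$\mu_i(x,\varepsilon)\|z_i(x,\varepsilon)-c_i(x,\varepsilon)\|^2\to0,\qquad \mu_i(x,\varepsilon)v_i(x,\varepsilon)\to0.\tag{4}$$
Substituting $z(y,\varepsilon)$ and using the triangle inequality then gives
$$L_x(y)=\lim_{\varepsilon\to0}\sum_i\mu_i(x,\varepsilon)\big(\|z_i(y,\varepsilon)-z_i(x,\varepsilon)\|^2+v_i(y,\varepsilon)\big).\tag{5}$$

For each $x$, either $\mu_i(x,\varepsilon)=0$ for small $\varepsilon$, or $\mu_i(x,\varepsilon)\sim\lambda_i(x)\varepsilon^{b_i}$ with $\lambda_i(x)>0$. The exponent comes from the Newton polygon of a polynomial in $(\varepsilon,\mu_i)$ of bounded degree, so it takes finitely many rational values. Partition $M$ according to these alternatives and exponents.

On one part, discard the vanishing $\mu_i$, fix a point $x_0$, and put
$$u_i(y)=\lim_{\varepsilon\to0}\varepsilon^{b_i/2}\big(z_i(y,\varepsilon)-z_i(x_0,\varepsilon)\big).$$
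The expression is semialgebraic, and it is bounded by (5), so the limit exists. By (4), $\varepsilon^{b_i}v_i(y,\varepsilon)\to0$. Hence (5) becomes (3) once each $u_i$ is split into its two components. ■

Identity (3) is local, but a parity argument carries it to all of $X$.

**LEMMA 3.2** *Let $M$ be an open subset of $X=X(p)$ contained in $\partial K$. For each $x\in M$, the whole of $X$ lies in the closed half-space that supports $K$ at $x$.*

*Proof* The supporting hyperplane is tangent to $X$, so we may take $L_x(y)=\pm\nabla p(x)^\top(x-y)$ with a locally constant sign. By continuity, it suffices to prove $L_x\ge0$ on $X$ for a dense set of $x$. We may therefore shrink $M$ so that it is connected, (3) holds on it, and the $u_j$ are analytic.

The $u_j$ generate a finite extension $F'$ of $F$ inside the field of meromorphic functions on $M$. Choose a primitive element $\theta=\sum_jc_ju_j$ with real $c_j$. Let $P\in F[T]$ be its monic minimal polynomial, and write $u_j=U_j(\theta)$ with $U_j\in F[T]$. Choose a polynomial $b$, not divisible by $p$, such that the ring $A=(\mathbb R[y]/(p))[1/b]$ contains the coefficients of $P$ and $U_j$ and the inverse of the discriminant of $P$.

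Fix $x\in M$ with $b(x)\ne0$. The polynomials
$$T-\sum_jc_jU_j(T),\qquad L_x-\sum_j\lambda_j(x)\big(U_j(T)-u_j(x)\big)^2\tag{6}$$
vanish at $\theta$. As $P$ is monic, they are divisible by $P$ in $A[T]$. Hence, at any $y\in X$ with $b(y)\ne0$, they vanish at all roots of $P(y,\cdot)$.

Take $y=x$, and let $\theta'$ be a real root. Since $L_x(x)=0$ and $\lambda_j(x)>0$, the second polynomial gives $U_j(x,\theta')=u_j(x)$ for all $j$. The first then gives $\theta'=\theta(x)$. So $P(x,\cdot)$ has exactly one real root, and this root is simple. Therefore *the degree $[F':F]$ is odd*.

It follows that $P(y,\cdot)$ has a real root for every $y\in X$ with $b(y)\ne0$. Substituting this root in (6) yields $L_x(y)\ge0$. Such $y$ are dense in $X$. ■

**LEMMA 3.3** *Let $n=2$. Suppose that, in affine coordinates $(t,h)$, the boundary of $K$ contains an arc $h=f(t)$, $0\le t<s_0$, with $f(t)\sim ct^q$, $c>0$, $q>1$. Then $q=2^k$ for an integer $k\ge1$.*

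*Proof* By Lemma 3.1, for all small $s,t>0$,
$$f(t)-f(s)-f'(s)(t-s)=\sum_j\lambda_j(s)\big(u_j(t)-u_j(s)\big)^2.$$
Discard the constant $u_j$, and let $a_j$ be the least nonzero exponent in the Puiseux expansion of $u_j$. Put $t=Ts$, divide by $cs^q$, and let $s\to0$. All terms are nonnegative, so each has a finite limit, which is a nonnegative multiple of $(T^{a_j}-1)^2$. Thus
$$T^q-qT+q-1=\sum_{a\ne0}w_a(T^a-1)^2,\qquad T>0,$$
where $w_a\ge0$ and only finitely many $w_a$ are nonzero.

For $e\ne0$, the coefficient of $T^e$ on the right is $w_{e/2}-2w_e$. Taking $e=1$ shows that $w_1>0$. Let $k\ge1$ be the largest integer with $w_{2^{k-1}}>0$. The coefficient of $T^{2^k}$ is then positive, which forces $q=2^k$. ■

## 4. Construction of the tangent identities

Fix $x_0\in X$. Let $\mathcal O\subset F$ be the ring of fractions whose denominators do not vanish at $x_0$. Let a parameter $x$ tend to $x_0$ within some subset of $X$, and write $\delta u=u-u(x)$. We call a family $T_x\in\mathcal O$ *certified* if there are fixed $u_1,\dots,u_r\in\mathcal O$ and numbers $\lambda_j(x)\ge0$ such that
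$$T_x=\sum_j\lambda_j(x)(\delta u_j)^2$$
for all parameters $x$ near $x_0$. Sums of certified families, with nonnegative coefficients depending on $x$, are certified.

**LEMMA 4.1** *Every positive definite matrix $G_0$ has positive coordinates in some basis of the symmetric matrices that consists of matrices $\xi\xi^\top$. Consequently, if $u\in\mathcal O^r$ and the symmetric matrices $G(x)$ tend to $G_0$, then $\delta u^\top G(x)\delta u$ is certified.*

*Proof* The vectors $\xi=e_i$ and $\xi=e_i+e_j$, $i<j$, give a basis whose sum is positive definite. A congruence takes this sum to $G_0$. The coordinates of $G(x)$ in the resulting basis are positive for $x$ near $x_0$. ■

**LEMMA 4.2** *Let $T\in\mathcal O$ be nonnegative on $X$. Then $T$ is a sum of squares in $\mathcal O$ in each of the following cases:*

(i) *$T(x_0)>0$;*

(ii) *$n=2$;*

(iii) *$T(x_0)=0$, the Hessian of $T$ along $X$ at $x_0$ is positive definite, and $T$ is bounded away from zero outside every neighbourhood of $x_0$.*

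*Proof* (i) After multiplying by the square of its denominator, we may assume that $T$ is a polynomial. It is positive on the real solutions $(y,s)$ of $p=0$, $sT\|\nabla p\|^2=1$. Apply the Positivstellensatz and substitute $s=1/(T\|\nabla p\|^2)\in\mathcal O$. This gives $\sigma_1T=1+\sigma_2$ with sums of squares in $\mathcal O$. Here $\sigma_1(x_0)\ne0$, and $T=\sigma_1(1+\sigma_2)/\sigma_1^2$.

(ii) The ring $\mathcal O$ is a discrete valuation ring. A nonzero $T\ge0$ is an even power of a local parameter times an element covered by (i).

(iii) Write $T=\sum a_{ij}t_it_j$, where $t_1,\dots,t_{n-1}$ are affine local parameters and $(a_{ij})$ is a symmetric matrix over $\mathcal O$, positive definite at $x_0$. By Lemma 4.1,
$$b^2T=\sum_kP_k\ell_k^2$$
with affine functions $\ell_k$ and polynomials $b,P_k$ that are positive at $x_0$. If $E=C(1+\|y\|^2)^e$ with $C$ and $e$ large, then $P_k+ET>0$ on $X$ for all $k$. Moreover,
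$$T=\sum_k\frac{P_k+ET}{b^2+E\sum_l\ell_l^2}\,\ell_k^2,$$
and (i) applies to each fraction. ■

The next lemma is the main step towards sufficiency.

**LEMMA 4.3** *Let $V\subset\mathcal O$ be a finite-dimensional space of functions that are $O(1+\|y\|)$ on $X$. Let $T_x\to T_0$ in $V$, and assume that:*

(i) *$T_x$ and its differential along $X$ vanish at $x$;*

(ii) *the Hessian of $T_0$ along $X$ at $x_0$ is positive definite;*

(iii) *outside every neighbourhood of $x_0$, $T_0\ge c(1+\|y\|)$ on $X$ for some $c>0$.*

*Then $T_x$ is certified.*

*Proof* We first express $T_0$ as a sum of squares of sufficiently many functions. Enlarge $V$ so that it contains $1,y_1,\dots,y_n$. Let $v_i$ be a basis of the elements of $V$ vanishing at $x_0$. By (i), $T_0(x_0)=0$, so Lemma 4.2(iii) gives $T_0=\sum_jb_j^2$.

The functions $\varphi_i=v_i/(1+T_0)$ are bounded and vanish at $x_0$. Hence the sum $S$ of the squares of all $b_j$, $\varphi_i$ and $b_j\varphi_i$ is at most a constant times $T_0$. Applying Lemma 4.2(iii) to $T_0-\kappa^2S$ with small $\kappa>0$, we get
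$$T_0=\|u\|^2,\qquad u\in\mathcal O^r,\quad u(x_0)=0,$$
where $\kappa b_j$, $\kappa\varphi_i$ and $\kappa b_j\varphi_i$ are among the entries of $u$.

Since $v_i=\varphi_i+\sum_jb_j(b_j\varphi_i)$, every element of $V$ is a polynomial of degree at most two in $u$. In particular, $y=Y(u)$ for a polynomial map $Y$. With $a=u(x)$, we also have
$$T_x-\|u-a\|^2=(T_x-T_0)+2a^\top u-\|a\|^2=R_x(u),$$
where the polynomials $R_x$ on $\mathbb R^r$ have degree at most two and tend to zero. Let $\mathcal T_x$ be the image under $Du(x)$ of the tangent space of $X$. It has dimension $n-1$, because $Y\circ u$ is the identity. By (i), $R_x(a)=0$ and $\nabla R_x(a)\perp\mathcal T_x$.

Next we remove this gradient. Write $u_j=\alpha_j/\beta_j$ with polynomials $\alpha_j,\beta_j$ and $\beta_j(x_0)\ne0$. The polynomials
$$q_0(\xi)=p(Y(\xi)),\qquad q_j(\xi)=\beta_j(Y(\xi))\xi_j-\alpha_j(Y(\xi))$$
vanish at $\xi=u$, so their gradients at $a$ lie in $\mathcal T_x^\perp$. If a vector $\zeta$ is orthogonal to all these gradients, then $DY(a)\zeta$ is tangent to $X$ and $\zeta=Du(x)DY(a)\zeta$. So the gradients span $\mathcal T_x^\perp$. A subset that is a basis for $x=x_0$ remains a basis nearby.

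Put $\rho(\xi)=1+\|\xi\|^2$, and let $d$ bound the degrees of the $q_j$. There are numbers $c_j(x)\to0$ such that
$$Q_x=\rho^{2d}\big(\|\xi-a\|^2+R_x\big)-\rho^d\sum_jc_j(x)q_j$$
vanishes at $a$ together with its gradient. This polynomial has degree at most $4d+2$, tends to $\rho^{2d}\|\xi\|^2$, and satisfies $T_x=Q_x(u)/\rho(u)^{2d}$.

Let $\gamma$ run through the multi-indices with $1\le|\gamma|\le2d+1$. The limit $\rho^{2d}\|\xi\|^2$ is a combination of all the monomials $\xi^{2\gamma}$ with positive coefficients. Every monomial of degree between $2$ and $4d+2$ is a product of two monomials $\xi^\gamma$. Hence $Q_x$ is a quadratic form in the $(\xi-a)^\gamma$, with a matrix that tends to a positive definite diagonal matrix.

Finally, the space $\{P/\rho^d:\deg P\le2d+1\}$ contains the constants. It therefore has the basis formed by $1$ and the functions $w_\gamma=\xi^\gamma/\rho^d$. The functions $(\xi-a)^\gamma/\rho^d$ belong to this space and vanish at $a$. So their vector equals $B(a)(w-w(a))$, where $B(a)\to I$. Thus $T_x$ is a quadratic form in the $\delta(w_\gamma(u))$ whose matrix has a positive definite limit, and Lemma 4.1 applies. ■

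In the plane, we can also treat flat points and tangents that touch $X$ elsewhere.

**LEMMA 4.4** *Let $n=2$, and let $(t,h)$ be affine coordinates with origin $x_0$. Suppose that near $x_0$ the curve $X$ is the graph of $f(t)=ct^q+\cdots$, where $c>0$ and $q=2^k\ge2$. Suppose also that*
$$L_s=h-f(s)-f'(s)(t-s)\ge0\quad\text{on }X$$
*for all small $s\ge0$. Then $L_s$ is certified, with the parameter $x=(s,f(s))$, $s\downarrow0$.*

*Proof* We certify $L_s$ up to an error of order $s^{q-1}$ and apply Lemma 4.3 to the error.

*Step 1: a polynomial identity.* Let $g(\tau)$ be the Taylor polynomial of degree $2q$ of $f(\tau)-\tau^{2q}$. For $a=q/2,q/4,\dots,1$, put $m_a(\tau)=(\tau^a,\tau^{a+1},\dots,\tau^{2q})^\top$ and $\Delta_a=m_a(\tau)-m_a(\sigma)$. We claim that
$$g(\tau)=\sum_a\sigma^{q-2a}\Delta_a^\top G_a(\sigma)\Delta_a+\sigma^{q-1}A(\tau,\sigma)+\tau^{2q+1}B(\tau,\sigma),\tag{7}$$
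where $A,B$ are polynomials and the $G_a$ are symmetric polynomial matrices with $G_a(0)$ positive definite.

Let $P(\tau,\sigma)$ be a polynomial divisible by $\tau^{2a}$, whose coefficient of $\tau^{2a}$ is positive at $\sigma=0$. For small $\kappa>0$, the polynomial $P(\tau,0)-\kappa\|m_a(\tau)\|^2$ is the square of a power series of order $a$. Truncating the series, we obtain a positive definite $G_a(0)$ with $P(\tau,0)\equiv m_a^\top G_a(0)m_a$ modulo $\tau^{2q+1}$.

Each of $\tau^{2a},\dots,\tau^{2q}$ is a product of two entries of $m_a$. So the congruence extends to $P(\tau,\sigma)$ with a polynomial matrix $G_a(\sigma)$. It can be written as
$$P\equiv\Delta_a^\top G_a\Delta_a+\sigma^a\widetilde P-m_a(\sigma)^\top G_am_a(\sigma),\qquad\widetilde P=2\sigma^{-a}m_a(\sigma)^\top G_am_a(\tau).$$
The polynomial $\widetilde P$ is divisible by $\tau^a$, and its coefficient of $\tau^a$ is positive at $\sigma=0$. The last term of the congruence is divisible by $\sigma^{2a}$. Start with $P=g$, $a=q/2$, and repeat with $\widetilde P$, $a/2$ until $a=1$ has been used. This proves (7).

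*Step 2: a bounded local parameter.* Put $g_0=g-\tau^{2q+1}B(\tau,0)$ and $g_1=g_0+\tau^{2q}/2$. Choose $r>0$ so small that $X$ coincides with the graph in the ball of radius $r$ about $x_0$. We also require that on $[-r,r]$ we have $f(t)\ge ct^q/2$ and $g_1(t)\le\min\{f(t),|t|\}$, and that $g_1$ grows with $|t|$ on either side of zero.

Since $h=L_0\ge0$ on $X$, the functions
$$\chi=\frac{h}{h+\Lambda(t^2+h^2)^q},\qquad\tau=\chi t\qquad(\Lambda>0)$$
satisfy $0\le\chi\le1$. They belong to $\mathcal O$, and $1-\chi=O(t^q)$ at $x_0$. Inside the ball, $g_1(\tau)\le g_1(t)\le h$. Outside it, a large $\Lambda$ ensures $|\tau|\le\min\{h,r\}$, and again $g_1(\tau)\le h$. Thus
$$|\tau|\le r,\qquad h-g_0(\tau)\ge\tau^{2q}/2\quad\text{on }X.$$
Moreover, $h-g_0(\tau)=O(t^{2q})$ at $x_0$.

By Lemma 4.2(ii), $h-g_0(\tau)-\kappa\sum_{i=q}^{d}\tau^{2i}$ is a sum of squares for any fixed $d$ and small $\kappa>0$. Collect the functions that are squared in it, together with $\tau^q,\dots,\tau^d$, in a vector $w$. If $d$ is large, each power of $\tau$ in $\tau^{2q+1}B$ is a product of two entries of $w$. Hence
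$$h-g(\tau)+\tau^{2q+1}B(\tau,\sigma)=w^\top G(\sigma)w,\tag{8}$$
where $G$ is a symmetric polynomial matrix with $G(0)$ positive definite. The entries of $w$ are $O(t^q)$ at $x_0$, and their squares are $O(1+h)$ on $X$.

*Step 3: the error.* Put $\sigma=\tau(x)$, so that $\sigma/s\to1$. For constants $C_1,C_2$, define $T_s$ by
$$L_s=(1-C_1\sigma^{q-1})\,\delta w^\top G\,\delta w+\Big[\sum_a\sigma^{q-2a}\Delta_a^\top G_a\Delta_a-C_2\sigma^{q-1}(\delta\tau)^2\Big]+\sigma^{q-1}T_s.$$
The first two terms on the right are certified by Lemma 4.1, since the term with $C_2$ changes $G_1$ only by $O(\sigma)$. It remains to verify the hypotheses of Lemma 4.3 for $T_s$.

Condition (i) holds because it holds for all the other terms. The $T_s$ lie in the span of $1,t,h,w_i,w_iw_j$ and finitely many powers of $\tau$, and these functions have the required growth. Adding (7) and (8) and using $w(x)=O(s^q)$, we find
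$$T_s\to T_0=A(\tau,0)-cqt+C_1\big(h-g_0(\tau)\big)+C_2\tau^2.$$
By (i), $T_0$ vanishes to second order at $x_0$. So the polynomial $A(\tau,0)-cq\tau$ is divisible by $\tau^2$. As $\tau$ is bounded, for every $C_1$ there is a $C_2$ such that
$$T_0\ge\tau^2+C_1h-cq(1-\chi)t.$$

On the part of $X$ where $t>0$, we have $(1-\chi)t=O(h)$. Inside the ball this follows from $1-\chi=O(t^q)$. Outside it, either $t<r/2\le h$, or $t\ge r/2$. In the latter case, $L_s\ge0$ for one small positive $s\le r/4$ gives $h\ge f'(s)t/2$. A large $C_1$ therefore yields
$$T_0\ge\tau^2+h+cq(1-\chi)|t|.$$
This implies (ii). It also implies (iii), because $|t|=|\tau|+(1-\chi)|t|$. ■

## 5. Exact representation

**THEOREM 5.1** *Let $K\subset\mathbb R^n$ be a regular body with $\partial K\subset X(p)$, $p$ irreducible. The following statements are equivalent:*

(a) *$N(K,\cdot)$ is bounded;*

(b) *$K$ is quadratically representable;*

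(c) *$p$ does not change sign on $\mathbb R^n\setminus K$.*

*Proof* Statement (c) is equivalent to $X\subset K$. Indeed, $p$ changes sign at every point of $X$. Its other zeros form a set of dimension at most $n-2$, which cannot disconnect $\mathbb R^n\setminus K$.

Lemma 2.1 shows that (b) implies (a). By Lemma 3.2, (a) implies that $X$ lies in every supporting half-space of $K$, which gives (c).

Assume (c), and let $L_x$ be the supporting affine function at $x\in\partial K$ with unit gradient. Fix $x_0\in\partial K$, and choose orthonormal coordinates $(t,h)\in\mathbb R^{n-1}\times\mathbb R$ with origin $x_0$ and $h=L_{x_0}$. Since $X\subset K$ and the curvature is positive, Lemma 4.3 applies to $T_x=L_x$.

Choose $\eta>0$ so small that the functions in the certificate are defined on $U=\partial K\cap\{h\le\eta\}$. Lemma 2.2 gives a set $Z$ that contains $\operatorname{conv}U=K\cap\{h\le\eta\}$ and on which $L_x\ge0$ for all $x$ near $x_0$. Put
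$$\Gamma=\operatorname{conv}\big(\{0\}\cup([-R,R]^{n-1}\times[\eta,R])\big).\tag{9}$$
For large $R$, the quadratically representable set $Z+\Gamma$ contains $K$. For $x$ near $x_0$, the linear part of $L_x$ is nonnegative on $\Gamma$, so $L_x\ge0$ on $Z+\Gamma$.

Finitely many of these neighbourhoods cover $\partial K$. The intersection of the corresponding sets $Z+\Gamma$ contains $K$ and satisfies all its supporting inequalities. Hence it equals $K$. ■

**THEOREM 5.2** *Let $K\subset\mathbb R^2$ be a convex body whose boundary is a finite union of segments and compact arcs $\Sigma_i\subset X(p_i)$, where each $p_i$ is irreducible of degree at least two. The following statements are equivalent:*

(a) *$N(K,\cdot)$ is bounded;*

(b) *$K$ is quadratically representable;*

(c) *at every point of every $\Sigma_i$, end points included, $X(p_i)$ lies in a closed half-plane bounded by the tangent, and the order of contact with the tangent is a power of two.*

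*Proof* Again (b) implies (a). That (a) implies (c) follows from Lemmas 3.2 and 3.3, with continuity giving the half-plane condition at the end points.

Assume (c). Consider a subarc issuing from a point of $\Sigma_i$ in one direction, and write it as in Lemma 4.4. That lemma certifies $L_s$ for $0<s\le s_0$, with functions defined on $U=\{(t,f(t)):0\le t\le s_0\}$. Let $C$ be the cone generated by $(-1,0)$ and $(1,f'(s_0))$. Then
$$W:=\bigcap_{0\le s\le s_0}\{L_s\ge0\}=U+C.$$
Lemma 2.2 gives a quadratically representable $Z$ with $U\subset Z\subset W$. Hence $W=Z+C$ is quadratically representable. Finitely many such subarcs cover all the $\Sigma_i$. The body $K$ is the intersection of their sets $W$ with the half-planes belonging to the segments. ■

*Remark 1* The limit in Lemma 2.1 cannot be avoided: *the ball in $\mathbb R^3$ is not itself a set of the form (1).* Suppose that it is, and use data independent of $\varepsilon$ in Lemma 3.1. The proof of Lemma 3.2 then writes $L_x$ as an affine function of pairs $z_i=(\alpha_i,\beta_i)$ with $\alpha_i^2+\beta_i^2=1$, in an extension $F'/F$ of odd degree.

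The function $L_x$ has a pole along the conic at infinity. This conic is irreducible over $\mathbb C$, so $-1$ is not a square in its function field. Some extension of the corresponding valuation to $F'$ has odd residue degree, so $-1$ is not a square in its residue field either. Then $\alpha_i^2+\beta_i^2=1$ prevents $\alpha_i$ and $\beta_i$ from having poles there, a contradiction. A related use of quadratic forms appears in [13].

## 6. Approximate representation

We now drop the sign condition. The construction adds squares to make a quadratic form definite and then cancels them by terms of ever higher order. The orders grow like the Fibonacci numbers $\phi_0=\phi_1=1$, $\phi_{k+1}=\phi_k+\phi_{k-1}$.

**LEMMA 6.1** *Suppose that near the origin $X(p)$ is the graph $h=f(t)$, $t\in\mathbb R^{n-1}$, where $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)$ is positive definite. There are $s_0,C>0$ such that, for every $m\ge6$,*
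$$f_m(t)-f_m(s)-g(s)^\top(t-s)=\sum_{j\le Cm}\lambda_j(s)\big(u_j(t)-u_j(s)\big)^2,\qquad\|s\|,\|t\|\le s_0,\tag{10}$$
*for some continuous $f_m$ and $u_j$, some $\lambda_j\ge0$ and some $g$, where $0\le f_m-f\le C\,2^{-\phi_m}$ and $\|g(s)\|\le C\|s\|$.*

*Proof* Up to a constant factor, $p=h-P(t,h)$, where $P$ has no terms of degree below two. Introduce a variable $w_i$ for each monomial in $(t,h)$ of degree between $2$ and $\deg p$, and put $z=(t,w)$. On the graph, $h=P$ is a linear form in $w$. Splitting each monomial into two factors, we obtain equations
$$w_i=a_i(z)b_i(z)\tag{11}$$
with linear forms $a_i,b_i$.

Substituting (11) in $P$ writes $f$ as a quadratic form $\Phi_0(z)$. Here $\Phi_0(t,0)$ is the quadratic Taylor term of $f$. Fix $\gamma\ge1$ such that $\Phi_1=\Phi_0+\gamma^2\|w\|^2$ is positive definite.

Let $0<\theta<1$ and $\gamma_k=\gamma\theta^{1-k}$. For each $i$, which we suppress in the notation, put $v_0=a_i(z)$, $v_1=b_i(z)$, $v_2=\gamma w_i$. Introduce new variables $v_3,\dots,v_m$ by
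$$v_{k+1}=\gamma_kv_kv_{k-1}.\tag{12}$$
By (11), this equation also holds for $k=1$. All variables are now functions of $t$, and $v_k^2=\theta v_{k+1}v_{k-2}$ for $2\le k<m$. Therefore the quadratic form
$$\Phi=\Phi_1(z)+\sum_i\sum_{k=3}^m\big(v_k^2-\theta v_kv_{k-3}\big)$$
takes the value $f_m:=f+\sum_iv_m^2$.

The numbers $e_k=\gamma_{k+2}|v_k|$ satisfy $e_{k+1}=e_ke_{k-1}$. Let $\rho=O(\|s\|)$ be the largest of the values $e_0,e_1$ at $s$, taken over all $i$. If $s_0$ is so small that $\rho\le1/4$, then $|v_k|\le e_k\le\rho^{\phi_k}$. This proves the bound for $f_m-f$.

For fixed $s$, consider the Lagrangian
$$\Psi=\Phi+\sum_i\nu_i(w_i-a_ib_i)+\sum_i\sum_{k=3}^m\omega_k\big(v_k/\gamma_{k-1}-v_{k-1}v_{k-2}\big).$$
We choose the multipliers so that, at the point belonging to $s$, it is stationary in all variables except $t$. Stationarity in $v_k$ reads
$$\omega_k=\gamma_{k-1}\big(-2v_k+\theta v_{k-3}+\theta v_{k+3}+\omega_{k+1}v_{k-1}+\omega_{k+2}v_{k+1}\big),$$
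where terms with an index above $m$ are omitted. Since $\gamma_{k-1}|v_j|\le\rho$ for $j\ge k-3$, backward induction gives $|\omega_k|\le8\rho$.

Stationarity in $w$ is a linear system of fixed size for $\nu$. Its matrix is $I+O(\|s\|)$ and its right-hand side is $O(\|s\|)$. Hence $\nu$ and $g(s):=\nabla_t\Psi$ are $O(\|s\|)$, uniformly in $m$.

By Taylor's formula, the left-hand side of (10) is the quadratic part of $\Psi$ evaluated at the difference of the points belonging to $t$ and $s$. Change $z$ linearly so that $\Phi_1$ has the identity matrix. The matrix of the quadratic part of $\Psi$ is then $I+E$, where $E$ has a pattern independent of $s$ with boundedly many entries in each row. These entries are at most $C'\theta+O(\|s\|)$ in modulus, uniformly in $m$, with $C'$ independent of $\theta$.

Choose first $\theta$ and then $s_0$ so small that $I+E$ is diagonally dominant. The form is then a nonnegative combination of squares of single variables and of squares of sums and differences of the pairs in the pattern. There are $O(m)$ of these, which proves (10). ■

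**THEOREM 6.2** *Every regular body $K$ satisfies $N(K,\varepsilon)=O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending on $K$.*

*Proof* At $x_0\in\partial K$, take coordinates as in the proof of Theorem 5.1 and apply Lemma 6.1. Put $\varepsilon_m=C\,2^{-\phi_m}$. Apply Lemma 2.2 to the graph of $f_m-\varepsilon_m$ over $\|t\|\le s_0$, obtaining a set $Z_m$ of size $O(m)$.

Choose $\eta$ so that $K\cap\{h\le\eta\}$ lies over $\|t\|\le s_0$, and take $\Gamma$ from (9) with $R$ large. As $f-\varepsilon_m\le f_m-\varepsilon_m\le f$, we have $K\subset Z_m+\Gamma$ for all large $m$.

For $s$ in a neighbourhood of zero independent of $m$, the function $h-g(s)^\top t$ is nonnegative on $\Gamma$. By (10), such $s$ satisfy
$$h+\varepsilon_m-f_m(s)-g(s)^\top(t-s)\ge0\quad\text{on }Z_m+\Gamma.$$
Taking $s=t$ gives $h\ge f(t)-\varepsilon_m$. So in an open ball about $x_0$ independent of $m$, every point of $Z_m+\Gamma$ is within $\varepsilon_m$ of $K$.

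Cover $\partial K$ by finitely many such balls, and let $K_m\supset K$ be the intersection of the corresponding sets. Use the largest of the constants $C$ in $\varepsilon_m$. For large $m$, the balls contain all points at distance $2\varepsilon_m$ from $K$, so none of these points lies in $K_m$. By convexity, $K_m$ is within $2\varepsilon_m$ of $K$. Lemma 2.1 gives $N(K,3\varepsilon_m)=O(m)$, and $\phi_m$ grows exponentially. ■

For a cone, the apex cancels the advantage of circles.

**THEOREM 6.3** *For $K=\{(t,h)\in\mathbb R^2\times\mathbb R:\|t\|\le h\le1\}$, we have $N(K,\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof* By [4], some projection of a polyhedron with $O(\log(1/\varepsilon))$ variables and inequalities lies between the cones $\|t\|\le h$ and $\|t\|\le(1+\varepsilon)h$. Adding $h\le1$ and a large cube, we obtain the upper bound from Lemma 2.1.

Conversely, take a set (1) within $\varepsilon$ of $K$, written as in Lemma 2.3. Let $z(0)$ and $z(e')$ be feasible points whose images are within $\varepsilon$ of the apex and of $(e',1)$, where $\|e'\|=1$. Apply (2) to $L=h-e^\top t$ with $\|e\|=1$. Substituting $z(0)$ gives
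$$\sum_i\mu_i(e)\|z_i(0)-c_i(e)\|^2=O(\varepsilon).$$
Substituting $z(e')$ and using the triangle inequality in the weighted Euclidean norm, we get
$$\Big|1-e^\top e'-\sum_{i=1}^m\mu_i(e)b_i(e')\Big|\le\eta:=C\sqrt\varepsilon,\tag{13}$$
where $b_i(e')=\|z_i(e')-z_i(0)\|^2+1-\|z_i(e')\|^2\ge0$ and $C$ is an absolute constant.

We finish by counting supports, as is usual for nonnegative factorizations. Restrict $e,e'$ to $k=2^m+1$ equally spaced unit vectors. Discard the terms that vanish identically, and rescale the others so that $\max\mu_i=\max b_i$. By (13), these maxima are at most $2$ for small $\varepsilon$.

Two distinct vectors $e,e'$ have the same set $\{i:\mu_i\ge\sqrt\eta\}$. For $i$ in this set, (13) at $(e',e')$ gives $b_i(e')\le\sqrt\eta$. For the other $i$, we have $\mu_i(e)<\sqrt\eta$. Therefore
$$8/k^2\le1-e^\top e'\le2m\sqrt\eta+\eta,$$
which implies $m\ge c\log(1/\varepsilon)$ for some $c>0$. ■

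## 7. Examples

*Example 7.1* Let $g$ be a strongly convex polynomial that is negative somewhere, and let $K=\{g\le0\}$. Its boundary is a connected analytic hypersurface of positive curvature on which $\nabla g\ne0$. It therefore lies in $X(p)$ for an irreducible factor $p$ of $g$, and $p$ has no zeros outside $K$. By Theorem 5.1, $K$ is quadratically representable. So is any finite intersection of such sets, whatever their degrees.

*Example 7.2* Consider the anisotropic friction set $|y_1|^q+|y_2|^q\le1$ with rational $q>1$. Lemma 3.3 at $(0,-1)$ shows that $N(K,\cdot)$ is unbounded unless $q$ is a power of two. For powers of two, repeated squaring gives a representation. Thus $y_1^6+y_2^6\le1$ is not quadratically representable, although $y_1^6+y_2^6+\kappa\|y\|^2\le1$ is so for every $\kappa>0$.

*Example 7.3* The oval of the cubic $y_2^2=y_1-y_1^3$ bounds a regular body $K$. The cubic has a second branch, in $y_1\le-1$. Hence $N(K,\varepsilon)$ tends to infinity, but at most like $\log\log(1/\varepsilon)$. This body is second-order cone representable [6] and is not quadratically representable.

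## 8. Conclusions and comments

For regular bodies, and for planar bodies bounded by segments and nonsingular algebraic arcs, we have determined when separable quadratic constraints reach every accuracy without a growing number of unknowns. The answer coincides with exact representability by convex quadratic inequalities. In contrast to the theorems for second-order cones, it depends on parts of the algebraic boundary that lie far from the body.

The characterizations do not cover singular boundary points, or vanishing curvature for $n\ge3$, although Lemmas 3.2 and 3.3 still give necessary conditions. We have no explicit bound on the size of the exact representations. When the sign condition fails, we have proved that $N(K,\varepsilon)\to\infty$, but not that the order $\log\log(1/\varepsilon)$ is optimal. Finally, the results count constraints and say nothing about conditioning. The ellipses of Lemma 2.1 are badly scaled, and the objective does not depend on the auxiliary variables, so the convergence estimates of [3] do not carry over automatically.
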